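# Sharp Peak-SNR Thresholds for Convex Artificial-Noise Allocation against Side-Channel Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian artificial noise can be allocated optimally against side-channel attacks by water-filling methods when the leakage is convex in the noise power. Woo et al. observed that an equiprobable binary input loses this convexity at a signal-to-noise ratio (SNR) of about 3.35. In this paper, we ask whether any input with the same peak amplitude can lose it earlier, and we prove that none can. For every bounded input in every dimension, the input–output mutual information is jointly convex in the noise covariance up to peak SNR $\rho_1\approx3.349$, and this constant is sharp. We then consider randomized leakage, where the relevant quantity is the mutual information between the secret and the output. For scalar bounded leakage, the sharp threshold drops to a constant $\rho_2\in(2.21,2.3)$, which we characterize by an explicit eigenvalue problem. Finally, if any fixed peak SNR above $\rho_1$ is allowed, computing the optimal allocation value to an accuracy specified in binary is NP-hard, already for binary inputs.

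**Index Terms.** Side-channel attacks, information leakage, mutual information, artificial noise injection, convexity.

## I. Introduction

Side-channel attacks (SCAs) recover secrets from physical measurements such as power traces [1]. Injected noise weakens these attacks but consumes energy, so it must be distributed carefully. Woo et al. [2] distribute it by minimizing a sum of mutual informations under a power budget. Their solution is optimal when each term is convex in the noise variance. They give equivalent conditions for convexity, expand the minimum mean squared error (MMSE) at zero SNR, and observe that the binary input is convex only up to $\rho\approx3.35$.

A designer often knows the range of a leakage signal but not its distribution. The conditions in [2] cannot then be checked, and the expansion does not say how low the SNR must be. We therefore ask: *is 3.35 a property of one example, or does it hold for every input with the same range?*

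We first show that it holds for every such input, in every dimension, and jointly in all entries of the noise covariance. The reason is an extremal property: among inputs of a given diameter, the equiprobable binary input has the fastest relative decay of the MMSE at every SNR. No such threshold exists under an average-power constraint alone.

We then allow the leakage to be a random function of the secret, as it is under masking [3]. The secret–output mutual information is then a difference of two input–output informations, so the first result does not apply. We determine its sharp threshold for scalar leakage. For isotropic noise and leakage in a Euclidean ball of any dimension, we determine the threshold to within 4%. Lastly, we show that the allocation problem becomes weakly NP-hard immediately above the first threshold.

## II. System Model and Background

### A. Side-Channel Model

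Let $U$ be a finite-valued secret and let $X=g(U)\in\mathbb R^m$ be the noiseless leakage, where $g$ may be stochastic. The attacker observes

$$Y=X+\Sigma^{1/2}W,\qquad W\sim\mathcal N(0,\mathbf I),$$

where $W$ is independent of $(U,X)$ and $\Sigma\succ0$ is the sum of the physical and artificial noise covariances. In [2], $\Sigma=\operatorname{diag}(\mathsf Z_i+\mathsf N_i)$, and the problem is

$$\text{minimize }\sum_{i=1}^m I(X_i;Y_i)\quad\text{subject to }\sum_{i=1}^m\mathsf N_i\le\mathsf N_0,\ \ \mathsf N_i\ge0.\tag{1}$$

For inputs supported on a compact set $\mathcal X$, we define the *peak SNR*

$$\rho(\Sigma)=\tfrac14\max_{x,x'\in\mathcal X}(x-x')^T\Sigma^{-1}(x-x').$$

For $\mathcal X=[-a,a]$ and noise variance $t$, it equals $a^2/t$. We write $\phi$ for the standard Gaussian density, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the Frobenius norm. Logarithms are natural.

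### B. Known Convexity Conditions

*1) Mutual information.* Wibisono and Jog [4] proved that $I(X;X+\sqrt tW)$ is convex in $t$ for log-concave inputs. For inputs of diameter $D$, they proved convexity for $t\ge D^2$, later improved to $t\ge D^2/2$ [5]. These conditions correspond to peak SNRs of $1/4$ and $1/2$. Zou et al. [6] extended the log-concave result to Fokker–Planck flows. These arguments rely on log-concavity of the output, which fails for the binary input above peak SNR 1. Inserting the pointwise bound $D^2/4$ on the posterior variance into condition (C1) of [2] reaches peak SNR 2.

*2) Relative entropy.* Klartag and Ordentlich [7] showed, subject to a regularity conjecture, that the relative entropy between two heat flows is convex in time when the reference law is log-concave. Wibisono [8] proved the corresponding monotonicity of the relative Fisher information and gave a counterexample without log-concavity. For general bounded inputs, these results again apply only up to peak SNR 1.

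### C. Second Derivatives

Let $X$ be bounded and $\Sigma=\mathbf I$, and let $f$ be the density of $Y$. Define

$$\hat x(y)=\mathbb E[X|Y=y],\qquad M(y)=\operatorname{Cov}(X|Y=y).$$

Then $\nabla\log f=\hat x-y$ and $H:=\nabla^2\log f=M-\mathbf I$. For a symmetric matrix $A$ and $Y_t=X+(\mathbf I+tA)^{1/2}W$, the differential entropy satisfies

$$\frac{d^2}{dt^2}h(Y_t)\Big|_{t=0}=-\tfrac12\,\mathbb E\operatorname{tr}(AHAH).\tag{2}$$

The case $A=\mathbf I$ is classical [4, Lemma 1]. A linear change of variables gives the case $A\succ0$. Both sides are quadratic forms in $A$, so (2) holds for all symmetric $A$; see also [9]. Subtracting the second derivative of the noise entropy gives

$$\frac{d^2}{dt^2}I(X;Y_t)\Big|_{t=0}=\tfrac12\,\mathbb E\big[2\operatorname{tr}(AMA)-\operatorname{tr}(AMAM)\big].\tag{3}$$

## III. Convexity Thresholds for Artificial-Noise Allocation

### A. Bounded Input Distribution

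For $a>0$, define $r=r(a)>0$ and $c(a^2)$ by

$$r^2=\frac{\int y^2\phi(y)\operatorname{sech}(ay)\,dy}{\int\phi(y)\operatorname{sech}(ay)\,dy},\qquad c(a^2)=\frac{a^2+1-r^2}{2}.\tag{4}$$

**Lemma 1.** *Let $L(y)=\int e^{xy}\mu(dx)$, where $\mu$ is a nonzero finite positive measure on $[-a,a]$. Let $y_0\in\mathbb R$, and let $\nu$ be the probability density proportional to $\phi(y-y_0)/L(y)$. Then*

$$\mathbb E_\nu[(\log L)'']\le c(a^2),$$

*with equality for $L(y)=\cosh(ay)$ and $y_0=0$.*

*Proof:* The function $L(\cdot+y_0)$ has the same form as $L$, so we may assume $y_0=0$. Put $b=L'/L$, so that $\nu'=-(y+b)\nu$. Integration by parts gives

$$\mathbb E_\nu[b']=\mathbb E_\nu[b^2+yb],\qquad 1=\mathbb E_\nu[y^2+yb].$$

Since $b'+b^2=L''/L\le a^2$, we obtain

$$2\mathbb E_\nu[b']=\mathbb E_\nu[L''/L]+1-\mathbb E_\nu[y^2]\le a^2+1-\mathbb E_\nu[y^2].$$

It remains to prove

$$\mathbb E_\nu[y^2]\ge r^2.\tag{5}$$

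As a function of $z=e^{2ay}\in(0,\infty)$, the quantity $e^{ay}L(y)=\int z^{(x+a)/(2a)}\mu(dx)$ is positive and concave. Its secant through $z=e^{\pm2ar}$ lies below it between these points and above it elsewhere. In particular, the secant is positive on $(0,\infty)$, so its coefficients are nonnegative. Multiplying the secant by $e^{-ay}$ gives a function

$$L_0(y)=C\cosh(ay)\,(1+\theta\tanh(ay)),\qquad C>0,\ |\theta|\le1,$$

with $L_0\le L$ on $[-r,r]$ and $L_0\ge L$ elsewhere. Hence

$$\int\frac{(y^2-r^2)\phi}{L}\ge\int\frac{(y^2-r^2)\phi}{L_0}=\frac1C\int\frac{(y^2-r^2)\,\phi\operatorname{sech}(ay)}{1-\theta^2\tanh^2(ay)},$$

where the equality follows by averaging over $y\mapsto-y$. The factor $(1-\theta^2\tanh^2(ay))^{-1}$ is nondecreasing in $|y|$. Replacing it by its value at $r$ can only decrease the last integral, and the result is zero by (4). This proves (5). For $L=\cosh(ay)$, every step is an equality. ∎

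Applying (5) to $L=\cosh(a'y)$ with $0\le a'<a$ shows that $r$ is nonincreasing and $r\le1$. Thus $c$ is continuous and strictly increasing, and there is a unique $\rho_1\in(3,4]$ with

$$c(\rho_1)=2.$$

Numerically, $\rho_1\approx3.349$.

The next theorem reduces an arbitrary vector input to Lemma 1. It uses the standard device of two conditionally independent copies of the input, as in [10].

**Theorem 1.** *Let $Y=X+W$ in $\mathbb R^m$, where the support of $X$ has diameter at most $2a$. For every symmetric matrix $A$,*

$$\mathbb E\operatorname{tr}(AMAM)\le c(a^2)\,\mathbb E\operatorname{tr}(AMA).\tag{6}$$

*Equality holds for $A=\mathbf I$ when $X$ is equiprobable on two points at distance $2a$.*

*Proof:* Given $Y$, draw $X'$ from the posterior independently of $X$, and put $\Delta=X-X'$. Then $M(Y)=\frac12\mathbb E[\Delta\Delta^T|Y]$. Write $f=\phi L$, where $L(y)=\mathbb E\,e^{X\cdot y-|X|^2/2}$, so that $M=\nabla^2\log L$. The conditional density of $Y$ given $(X,X')=(x,x')$ is proportional to

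$$\frac{\phi(y-x)\phi(y-x')}{f(y)}\ \propto\ \frac{\phi(y-x-x')}{L(y)}.$$

Fix a unit vector $e$ and condition also on the component $z$ of $Y$ orthogonal to $e$. The variable $e\cdot X$ lies in an interval $[\xi-a,\xi+a]$. Therefore $L(z+se)=e^{\xi s}\widetilde L(s)$, where $\widetilde L$ is as in Lemma 1. The conditional density of $s=e\cdot Y$ is proportional to $\phi(s-s_0)/\widetilde L(s)$ for some $s_0$, and $e^TMe=(\log\widetilde L)''$. Applying Lemma 1 and averaging over $z$ gives

$$\mathbb E[M(Y)\,|\,X,X']\preceq c(a^2)\,\mathbf I.$$

Consequently,

$$\mathbb E\operatorname{tr}(AMAM)=\tfrac12\mathbb E\big[(A\Delta)^TM(Y)(A\Delta)\big]\le\tfrac12c(a^2)\,\mathbb E|A\Delta|^2=c(a^2)\,\mathbb E\operatorname{tr}(AMA).$$

If $X$ is equiprobable on $\{\pm ae\}$, only pairs with $x'=-x$ contribute. These pairs give the equality case of Lemma 1. ∎

**Corollary 1.** *Let $S\in\mathbb R^m$ have support of diameter at most 2, and let $B$ be uniform on $\{\pm1\}$. Write $\mathsf{mmse}_S(\rho)$ for the total MMSE of $S$ given $\sqrt\rho S+W$. Then $\mathsf{mmse}_S(\rho)/\mathsf{mmse}_B(\rho)$ is nondecreasing in $\rho$.*

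*Proof:* We may assume that $S$ is nonconstant. For $X=\sqrt\rho S$, the derivative formula for the MMSE [9], [10] reads

$$-\rho\frac{d}{d\rho}\log\mathsf{mmse}_S=\frac{\mathbb E\operatorname{tr}M^2}{\mathbb E\operatorname{tr}M}.$$

By Theorem 1, this is at most $c(\rho)$, with equality for $B$. ∎

Binary inputs are known to attain strong data-processing constants [11]. That result compares the output of a channel with its noiseless input, whereas Corollary 1 compares any two SNRs.

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^m$ be compact.*

1. *For every input on $\mathcal X$, the map $\Sigma\mapsto I(X;Y)$ is convex on the convex set $\{\Sigma\succ0:\rho(\Sigma)\le\rho_1\}$.*
2. *If $\rho(\Sigma)>\rho_1$, there is a two-point input on $\mathcal X$ for which $t\mapsto I(X;X+(t\Sigma)^{1/2}W)$ has a negative second derivative at $t=1$.*

*Proof:* The set is convex because $\Sigma\mapsto d^T\Sigma^{-1}d$ is convex for each vector $d$. Multiplying $Y$ by $\Sigma^{-1/2}$ gives unit noise and an input of diameter at most $2\sqrt{\rho(\Sigma)}$. By (3) and (6), the second derivative in any direction $A$ is at least

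$$\tfrac12\big(2-c(\rho(\Sigma))\big)\,\mathbb E\operatorname{tr}(AMA).$$

This proves the first claim. For the second, take $X$ equiprobable on a pair attaining $\rho(\Sigma)$. Equality then holds for $A=\mathbf I$, and the displayed quantity is negative. ∎

**Remark 1.** Suppose that $|X_i|\le a_i$ and $a_i^2/\mathsf Z_i\le\rho_1$ for each $i$. Then (1) is convex, and the allocation in [2, Theorem 3] is globally optimal whatever the input distributions are. If $g$ is deterministic, then $I(U;Y)=I(X;Y)$. In that case, when the peak SNR of the whole vector under physical noise alone is at most $\rho_1$, the actual leakage is convex in the artificial-noise covariance. This allows dependent leakage points and correlated noise.

**Example 1 (Sparse Input).** Peak SNR cannot be replaced by average SNR. Let $X\in\{\pm a\}$ with $\Pr(X=a)/\Pr(X=-a)=e^{-2a}$, and take unit noise. As $a\to\infty$, we have $\operatorname{Var}X=a^2\operatorname{sech}^2a\to0$, while

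$$\frac{\mathbb E M^2}{\mathbb E M}=a^2\,\frac{\int\phi(1+u/a)\operatorname{sech}^3u\,du}{\int\phi(1+u/a)\operatorname{sech}u\,du}\sim\frac{a^2}{2}.$$

By (3), convexity fails at arbitrarily small average SNR. The low-SNR convexity in [2] is therefore not uniform over inputs of unit variance.

### B. Randomized Leakage

We now study $I(U;X+\sqrt tW)$ for stochastic $g$. Let $\mathcal F_a$ be the convex set of densities of $X+W$ with $|X|\le a$. Define

$$K(f)=\int f\,\|\nabla^2\log f\|^2,\qquad Q_f(v)=\int f\,\big(\|Dv\|^2-2v^THv\big),$$

where $v$ is a vector field with Jacobian $Dv$. Let $f_u$ be the density of $X+W$ given $U=u$, and let $f=\sum_up(u)f_u$. By (2),

$$\frac{d^2}{dt^2}I(U;X+\sqrt tW)\Big|_{t=1}=\frac12\Big(\sum_up(u)K(f_u)-K(f)\Big).\tag{7}$$

We call $\psi$ *regular* if it is smooth and all its derivatives, including $\psi$ itself, are bounded. For regular $\psi$,

$$\nabla^2\log\big(f(1+\epsilon\psi)\big)=H+\epsilon\nabla^2\psi-\epsilon^2\big(\psi\nabla^2\psi+\nabla\psi\nabla\psi^T\big)+O(\epsilon^3).$$

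Collecting the second-order terms in $K$ gives

$$\frac{d^2}{d\epsilon^2}K\big(f(1+\epsilon\psi)\big)\Big|_{\epsilon=0}=2Q_f(\nabla\psi).\tag{8}$$

**Lemma 2.** *Suppose that $Q_f(\nabla\psi)\ge0$ for all $f\in\mathcal F_a$ and all regular $\psi$. Then $I(U;X+\sqrt tW)$ is convex on $t\ge1$ whenever $|X|\le a$.*

*Proof:* Let $f=(1-s)f_1+sf_2$ with $f_1,f_2\in\mathcal F_a$ and $0<s<1$. Then $\psi=(f_2-f_1)/f$ is the posterior mean of a bounded variable under a bounded input, so it is regular. By (8) and continuity at the endpoints, $K$ is convex along every segment of $\mathcal F_a$. Jensen's inequality makes (7) nonnegative. For $t>1$, apply the same argument to $X/\sqrt t$. ∎

**Theorem 3.** *In any dimension, if $|X|\le a$ and $a^2/t_0\le(4+\sqrt7)/3\approx2.215$, then $I(U;X+\sqrt tW)$ is convex on $[t_0,\infty)$.*

*Proof:* By scaling, let $t_0=1$. Take $f\in\mathcal F_a$ and $v=\nabla\psi$ with $\psi$ regular, and put $\omega=\operatorname{div}(fv)/f$. With expectations under $f$, Bochner's formula and integration by parts give

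$$\mathbb E\omega^2=\mathbb E\big[\|Dv\|^2-v^THv\big],\qquad \mathbb E\big[\hat x^TDv\,v+(\hat x\cdot v)\omega\big]=-\mathbb E[v^TMv].$$

By the second identity, for every real $k$,

$$\begin{aligned}0&\le\mathbb E\big[\|Dv+k\hat xv^T\|^2+(\omega+k\hat x\cdot v)^2\big]\\&\le\mathbb E\big[\|Dv\|^2+\omega^2-2k\,v^TMv+2k^2|\hat x|^2|v|^2\big].\end{aligned}$$

By the first identity, $2Q_f(v)=\mathbb E[\|Dv\|^2+\omega^2-3v^THv]$. Hence

$$2Q_f(v)\ge\mathbb E\big[3|v|^2-(3-2k)v^TMv-2k^2|\hat x|^2|v|^2\big].$$

Choose $k=(\sqrt7-1)/2$, so that $3-2k=2k^2=4-\sqrt7$. Since $\operatorname{tr}M+|\hat x|^2\le a^2$,

$$2Q_f(v)\ge\big(3-(4-\sqrt7)a^2\big)\,\mathbb E|v|^2\ge0.\tag{9}$$

Lemma 2 completes the proof. ∎

For scalar leakage, we can find the exact threshold. Let $f_0\propto\phi(y)\cosh(ay)$ be the binary output density, and put

$$\hat x_0=a\tanh(ay),\qquad M_0=a^2\operatorname{sech}^2(ay),\qquad s_0=\hat x_0-y.$$

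The substitution $u=v\sqrt{f_0}$ turns $Q_{f_0}(v)$ into the quadratic form of the operator

$$-\frac{d^2}{dy^2}+\frac14\big(a\tanh(ay)-y\big)^2+\frac32\big(1-a^2\operatorname{sech}^2(ay)\big)\tag{10}$$

on $L^2(\mathbb R)$. The potential grows quadratically and depends continuously on $a$ relative to $1+y^2$. Hence the lowest eigenvalue $\lambda(a^2)$ is continuous and has a positive even eigenfunction. Define

$$\rho_2=\inf\{\rho>0:\lambda(\rho)<0\}.$$

Applying (9) to smooth compactly supported $v$ gives $\rho_2\ge(4+\sqrt7)/3$. The trial function $u=\operatorname{sech}(ay)$ gives

$$\lambda(\rho)\le\frac54-\frac{7\rho}{12}+\frac{\pi^2}{48\rho},$$

which is negative at $\rho=2.3$. Thus $2.21<\rho_2<2.3$, and $\lambda(\rho_2)=0$ by continuity.

**Theorem 4.** *Let $m=1$. The function $I(U;X+\sqrt tW)$ is convex on $[t_0,\infty)$ for every pair $(U,X)$ with $|X|\le a$ if and only if $a^2/t_0\le\rho_2$. Above this threshold, convexity already fails for a uniform bit $U$ and a finite-valued $X$.*

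*Proof:* By scaling, let $t_0=1$.

*Sufficiency.* The classes $\mathcal F_a$ are nested, so we may take $a^2=\rho_2$. For $f\in\mathcal F_a$ with score $s=f'/f=\hat x-y$, define

$$\mathcal R_f[w]=w'+w^2+sw+2s'.$$

We use the classical ground-state substitution. If $w$ and $w'$ have polynomial growth and $v$ is regular, integration by parts gives

$$Q_f(v)=\int f\,(v'-wv)^2-\int fv^2\,\mathcal R_f[w].\tag{11}$$

By Lemma 2, it suffices to find such a $w$ with $\mathcal R_f[w]\le0$ for each $f$. We construct it from the binary case in four steps.

*Step 1: The binary solution.* Let $u_0$ be the ground state of (10), and put $v_0=u_0/\sqrt{f_0}$ and $w_0=v_0'/v_0$. Then $w_0$ is odd and $\int f_0v_0'^2<\infty$. Since $\lambda(\rho_2)=0$,

$$(f_0v_0')'=2(1-M_0)f_0v_0,\qquad \mathcal R_{f_0}[w_0]=0.$$

Because $a>1$, the function $f_0v_0'$ starts at zero, decreases, and then increases on $[0,\infty)$. It is integrable by the Cauchy–Schwarz inequality, so it tends to zero. Hence $v_0'\le0$ on $[0,\infty)$. Integrating the equation from $y$ to $\infty$ then gives

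$$0\le-w_0(y)\le\frac{2}{f_0(y)}\int_y^\infty f_0,\qquad y\ge0.$$

In particular, $v_0$ and $w_0$ are bounded.

*Step 2: A barrier.* Put $\beta=\sqrt2/(2\sqrt2-1)\in(0,1)$ and $\bar w=\beta y-\sqrt2\,\hat x_0$. Using $M_0+\hat x_0^2=a^2$, we compute

$$\mathcal R_{f_0}[\bar w]=(2-\sqrt2)a^2+\beta-2-\beta(1-\beta)y^2.$$

The constant term is positive because $a^2>2.2$. The difference $d=\bar w-w_0$ satisfies $d(0)=0$ and

$$d'+(\bar w+w_0+s_0)d=\mathcal R_{f_0}[\bar w].$$

After multiplication by a positive integrating factor, $d$ therefore first increases and then decreases on $[0,\infty)$. It is positive for large $y$, since $\bar w\to\infty$ and $w_0\le0$. Thus $w_0\le\bar w$ on $[0,\infty)$.

*Step 3: A correction coefficient.* Define the even functions

$$\Pi(y)=\frac{\phi(y)v_0(y)^2}{\cosh(ay)},\qquad \gamma(y)=\frac1{\Pi(y)}\int_y^\infty\Pi\,(4\hat x_0-w_0).$$

We have $-\Pi'/\Pi=y+\hat x_0-2w_0$. On $[0,\infty)$, Step 1 gives $4\hat x_0-w_0\ge0$, and Step 2 gives

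$$\sqrt2\,(y+\hat x_0-2w_0)-(4\hat x_0-w_0)=(2\sqrt2-1)(\bar w-w_0)\ge0.$$

Integrating these two inequalities against $\Pi$ yields $0\le\gamma\le\sqrt2$. Moreover,

$$\gamma'=(y+\hat x_0-2w_0)\gamma-4\hat x_0+w_0.\tag{12}$$

*Step 4: An arbitrary input.* Given $f\in\mathcal F_a$, put $\delta=\hat x-\hat x_0$ and $w=w_0-\gamma\delta$. Then $w$ is bounded and $w'$ grows at most linearly. Using $s=s_0+\delta$ and $\mathcal R_{f_0}[w_0]=0$,

$$\mathcal R_f[w]=(2-\gamma)\delta'+\big(w_0-\gamma'-2\gamma w_0-\gamma s_0\big)\delta+(\gamma^2-\gamma)\delta^2.$$

By (12), the coefficient of $\delta$ is $2(2-\gamma)\hat x_0$. Also,

$$\delta'+2\hat x_0\delta+\delta^2=(M+\hat x^2)-(M_0+\hat x_0^2)=\mathbb E[X^2|Y=y]-a^2.$$

Therefore

$$\mathcal R_f[w]=-(2-\gamma)\big(a^2-\mathbb E[X^2|Y=y]\big)-(2-\gamma^2)\delta^2\le0,$$

which proves sufficiency.

*Necessity.* Let $a^2>\rho_2$, and choose $b\le a$ with $\lambda(b^2)<0$. Let $f\in\mathcal F_a$ be the output density of the equiprobable input $\pm b$. There is a smooth compactly supported $v$ with $Q_f(v)<0$. We approximate $v$ by a perturbation that can be realized by inputs in $[-a,a]$.

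Consider the Gaussian Sobolev space $\mathcal H=\{G:G,G',G''\in L^2(\phi)\}$. Since $f/\phi$ is proportional to $\cosh(by)$, the quadratic form $G\mapsto Q_f((G\phi/f)')$ is continuous on $\mathcal H$. It is negative at $G=(f/\phi)\int_0^yv$.

The span of $\{e^{xy}:|x|\le a\}$ is dense in $\mathcal H$. Indeed, finite differences in $x$ show that its closure contains all polynomials, which are dense. Hence $Q_f((q/f)')<0$ for some $q=\sigma*\phi$, where $\sigma$ is a finitely supported signed measure on $[-a,a]$. Subtracting a multiple of $f$ from $q$ leaves $(q/f)'$ unchanged, so we may assume that $\sigma$ has total mass zero.

Let $\bar f$ be the output density of the uniform law on the support of $\sigma$, and put $f_\eta=(1-\eta)f+\eta\bar f$. The ratio $q/f_\eta$ and its first two derivatives are bounded by $Ce^{C|y|}$, uniformly in $\eta\le1/2$. By dominated convergence, $Q_{f_\eta}((q/f_\eta)')<0$ for some $\eta>0$.

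For this $\eta$, the function $q/f_\eta$ is regular, and $f_\eta\pm\epsilon q\in\mathcal F_a$ for small $\epsilon$. Use these two densities as the conditional output densities of a uniform bit $U$. By (8), the right side of (7) is negative for small $\epsilon>0$. ∎

**Corollary 2.** *The map*

$$t\mapsto D_{\mathrm{KL}}\big(\mu*\mathcal N(0,t)\,\|\,\mu'*\mathcal N(0,t)\big)$$

*is convex on $[t_0,\infty)$ for all laws $\mu,\mu'$ on $[-a,a]$ if and only if $a^2/t_0\le\rho_2$.*

*Proof:* Let $U\sim\operatorname{Bernoulli}(\epsilon)$, with $X\sim\mu$ when $U=1$ and $X\sim\mu'$ otherwise. The divergence is the pointwise limit of $I(U;Y)/\epsilon$ as $\epsilon\to0$, and limits preserve convexity. Conversely, every $I(U;Y)$ is an average of such divergences. ∎

By de Bruijn's identity for relative entropy [7], $\rho_2$ is thus also the sharp peak SNR for monotonicity of the relative Fisher information on an interval.

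**Remark 2.** If the $X_i$ are conditionally independent given $U$ and $\Sigma$ is diagonal, then $I(U;Y)\le\sum_iI(U;Y_i)\le\sum_iI(X_i;Y_i)$. Theorem 4 makes the tighter of these two bounds a convex objective whenever $|X_i|\le a_i$ and $a_i^2/\mathsf Z_i\le\rho_2$.

### C. Beyond the Threshold

We return to (1) with equiprobable inputs $X_i=\pm\sqrt{\mathsf P_i}$. Optimizing sums of general sigmoidal functions is NP-hard [12]. Here the function is fixed, and only an arbitrarily short part of its concave region is available.

**Theorem 5.** *Fix $\bar\rho>\rho_1$. Given rational numbers $\mathsf P_i,\mathsf Z_i,\mathsf N_0,\epsilon>0$ in binary, with $\mathsf P_i/\mathsf Z_i\le\bar\rho$, it is NP-hard to compute the optimal value of (1) for equiprobable binary inputs to within $\epsilon$.*

*Proof:* Let $F(t)=I(B;B+\sqrt tW)$ and $t_1=1/\rho_1$. The $i$-th term of (1) is $F((\mathsf Z_i+\mathsf N_i)/\mathsf P_i)$. The function $F$ is strictly decreasing and tends to zero. By (3) and the equality case of Theorem 1, $F''<0$ on $(0,t_1)$ and $F''>0$ on $(t_1,\infty)$.

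For $z<t_1$, consider the quotient $(F(z)-F(t))/(t-z)$ on $t>z$. Its derivative has the sign of

$$G(z,t)=F(t)-F(z)-F'(t)(t-z).$$

We have $G(z,z)=0$ and $\partial_tG=-F''(t)(t-z)$. The quotient is positive and tends to zero, so it has a unique maximizer $\tau=\tau(z)>t_1$. Its maximum is $p(z)=-F'(\tau)>-F'(z)$. Both partial derivatives of $G$ are negative at $(z,\tau)$, so $\tau'<0$. Hence

$$\ell(z):=F(z)-F(\tau)=p(z)(\tau-z)$$

satisfies $\ell'<0$.

Give a leakage point the parameters $\mathsf P=p(z)$ and $\mathsf Z=zp(z)$, and define

$$\Psi_z(\mathsf N)=F\big(z+\mathsf N/p(z)\big)-F(z)+\mathsf N,\qquad \mathsf N\ge0.$$

This function is nonnegative and vanishes exactly at $0$ and $\ell(z)$. Also, $\Psi_z'(0)>0$, $\Psi_z''(\ell(z))>0$, and $\Psi_z(\mathsf N)\ge\mathsf N-\log2$. Fix a nondegenerate compact interval $J\subset(1/\bar\rho,t_1)$. By compactness, there is $c_0\in(0,1]$ such that

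$$\Psi_z(\mathsf N)\ge c_0\min\big\{1,\operatorname{dist}(\mathsf N,\{0,\ell(z)\})^2\big\},\qquad z\in J.\tag{13}$$

Fix rationals $0<\eta\le b<1$ with $[b,b+\eta]\subset\ell(J)$.

We reduce from equal-cardinality Partition, which is NP-complete [13]. Given positive integers $n_1,\dots,n_m$ with $m$ even and sum $T$, it asks whether $m/2$ of them sum to $T/2$. Put

$$\theta=\eta/T,\qquad \ell_i=b+\theta n_i,\qquad z_i=\ell^{-1}(\ell_i),\qquad \mathsf N_0=\tfrac12\sum_i\ell_i.$$

A subset sum of the $\ell_i$ equals $\mathsf N_0$ exactly when the subset solves the instance. Otherwise it differs from $\mathsf N_0$ by at least $\theta/2$. The objective of (1) equals

$$\sum_iF(z_i)-\mathsf N_0+\Big[\sum_i\Psi_{z_i}(\mathsf N_i)+\mathsf N_0-\sum_i\mathsf N_i\Big].$$

For a yes-instance, the minimum of the bracket is zero. For a no-instance, the $m$ distances in (13) and the unused budget sum to at least $\theta/2$. The bracket is then at least $c_0(\theta/(2m+2))^2$.

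Resolving this gap requires only polynomially many bits. We have $F(t)=1/t-\mathbb E\log\cosh(1/t+W/\sqrt t)$. On compact ranges of $t$, both $F$ and $F'$ are Gaussian integrals of elementary functions analytic in a fixed strip, so the trapezoidal rule evaluates them to $k$ bits in time polynomial in $k$. Bisection then computes $z_i$ and $p(z_i)$, because $\partial_tG(z,\tau(z))$ and $\ell'(z)$ are bounded away from zero on $J$.

Finally, $|tF'(t)|\le1/2$. Rounding the $\mathsf P_i$ and $\mathsf Z_i$ to relative accuracy $2^{-k}$ therefore changes the objective by $O(m2^{-k})$, uniformly over allocations. For large $k$, it also preserves $\mathsf P_i/\mathsf Z_i\le\bar\rho$. ∎

This hardness is weak, since the reduction uses an exponentially small $\epsilon$. It does not rule out approximation in time polynomial in $1/\epsilon$.

## IV. Numerical Results

The following values come from the trapezoidal rule applied to (4). They locate $\rho_1\approx3.349$ and are not used in the proofs.

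| Peak SNR $\rho$ | 1 | 2 | 3 | 3.35 |
|---|---|---|---|---|
| $r^2$ | 0.592 | 0.451 | 0.370 | 0.349 |
| $c(\rho)$ | 0.704 | 1.275 | 1.815 | 2.001 |

For inputs of diameter $D$, the least noise variance that guarantees convexity is $D^2/(4\rho_1)\approx D^2/13.4$. This compares with $D^2/2$ in [5] and $D^2/8$ from the pointwise variance bound. For scalar randomized leakage, it lies between $D^2/9.2$ and $D^2/8.8$, compared with $D^2/4$ from log-concavity. These are worst-case values over distributions, and a particular input may remain convex at lower noise.

## V. Conclusion

The inflection point of the binary input is the exact peak-SNR limit of convexity for bounded inputs, in every dimension and for arbitrary noise covariance. Immediately above it, high-accuracy noise allocation is NP-hard. For randomized scalar leakage, the exact limit is the smaller constant $\rho_2$. For randomized leakage in a ball with isotropic noise, Theorems 3 and 4 place the limit in $[(4+\sqrt7)/3,\rho_2]$ in every dimension. Whether it always equals $\rho_2$ remains open.
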